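\documentclass[aps,prl,reprint]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Phases from Rings: Motifs Capture the Asymmetry of Balanced Laplacian Networks up to a Sharp Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how much of the phase of a directed Laplacian network can be read off from its motifs. Estimates of the Asymmetry Rayleigh Coefficient $\rho$ through the algebraic connectivity can be too large by a power of the number of nodes $N$. We prove that every balanced network with real scalar weights, whose mean on each edge is positive, is a sum of undirected edges and of directed rings with coefficients $O((\rho+\alpha)\log N)$. Here $\alpha$ is the largest relative asymmetry of a single edge. This holds for any topology and any spread of weights, and gives a converse to the cycle bounds known for Markov chains. The term $\alpha$ cannot be dropped. The logarithm is optimal, and on some $4$-regular networks it persists for motifs with up to $N^{1-\epsilon}$ nodes. The result applies to strongly connected networks with non-negative weights after a diagonal rescaling. It also extends, frequency by frequency, to balanced adaptive and matrix-weighted couplings of bounded dimension and conditioning.
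\end{abstract}

\maketitle

\paragraph{Introduction---}

Stability conditions for a large network are most useful when they can be checked on its parts. Matrix phases \cite{wang2020,chen2024} are well suited to this purpose, because a convex sector that contains the numerical ranges of several couplings also contains that of their sum. For undirected Laplacian networks, this reduces the analysis to single edges.

Directed edges do not allow such a reduction. Kastendiek, Niehues, and Hellmann \cite{knh} measure their effect by the Asymmetry Rayleigh Coefficient (ARC) $\rho$, which they estimate through the algebraic connectivity. They find these estimates conservative, and note in closing that a coupling can also be split into motifs larger than an edge. This raises the question of how much such a splitting loses. A small phase might well be a collective effect, caused by cancellations that no simple motif can see.

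The closest earlier results concern Markov chains, where a bound on $\rho$ is called a sector condition. Mathieu \cite{mathieu} and Landim and Xu \cite{landim} derive it from a decomposition into cycles, with a constant that grows with the cycle length. Ohga, Ito, and Kolchinsky \cite{ohga} use the isoperimetric inequality to bound the same quantity by cycle affinities, and have recently sharpened the resulting eigenvalue bounds \cite{kolchinsky}. All of these results lead from cycles to the sector. For drifts in Euclidean space, Maz'ya and Verbitsky \cite{mazya} give a necessary and sufficient condition by harmonic analysis. We know of no converse to the cycle bounds on general graphs.

In this paper, we prove such a converse for balanced networks. We allow rings to share edges and to carry currents that cancel, and introduce the ring coefficient $F$ to measure the best such decomposition. Up to a factor of order $\log N$, it equals $\rho$ plus the largest relative asymmetry of an edge. It also has an exact isoperimetric description. Rings thus play the role for phases that paths play for sparse cuts \cite{leighton} and spectral gaps \cite{kahale}.

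We then show that the logarithm is necessary, even for much larger motifs. Finally, we consider a sheared lattice, unbalanced networks after rescaling, and matrix-weighted edges. The longer proofs are given in the appendices.

\paragraph{Balanced Laplacian coupling---}

Take a connected simple graph with $N\ge3$ nodes, and let $(\bm L\bm x)_n=\sum_m M_{nm}(x_n-x_m)$ with real weights. Give each edge $e=(n,m)$ a reference orientation and write
\begin{align}
M_{nm}=u_e+j_e,\qquad M_{mn}=u_e-j_e .
\end{align}
In the terminology of \cite{knh}, $u_e$ is the undirected and $j_e$ the superdirected weight, and they induce a split $\bm L=\bm U+\bm S$. We assume $u_e>0$. Individual $M_{nm}$ may be negative.

We think of $j_e$ as a current from $n$ to $m$. The network is \textit{balanced} if in- and out-degrees agree at every node, that is, if $j$ is a circulation. With $\nabla_e v:=v_n-v_m$, we then have
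\begin{align}
\bm v^\dagger\bm U\bm v&=\sum_e u_e|\nabla_e v|^2=:\mathcal E(v),\\
\bm v^\dagger\bm S\bm v&=2i\sum_e j_e\Im(v_n\overline v_m).\label{eq:S}
\end{align}
Neither form changes when a constant is added to $\bm v$. The ARC and the \textit{edge asymmetry} are
\begin{align}
\rho:=\max_{\bm v\perp\bm 1}\frac{|\bm v^\dagger\bm S\bm v|}{\bm v^\dagger\bm U\bm v},
\qquad \alpha:=\max_e\frac{|j_e|}{u_e},
\end{align}
and the extreme phases of $\bm L$ are $\pm\arctan\rho$. Testing with $v_n=1$, $v_m=i$, and zero elsewhere gives
\begin{align}\label{eq:edge}
2|j_e|\le\rho\,(U_{nn}+U_{mm}).
\end{align}
Hence $\alpha=O(\rho)$ if the degrees are bounded and the $u_e$ are comparable.

\paragraph{Phases from motifs---}

A \textit{motif} is a subgraph $H$ with its own weights $u^H_e>0$ and its own circulation $j^H$. Requiring a circulation is no restriction for phase analysis. Indeed, if the numerical range of the Laplacian $\bm L_H$ lies in the closed right half-plane, then $\bm L_H+\bm L_H^\top\ge0$ and $\bm L_H\bm 1=0$ force $\bm L_H^\top\bm 1=0$.

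A \textit{decomposition} is a finite family of motifs with
\begin{align}\label{eq:dec}
\sum_H j^H_e=j_e,\qquad \sum_H u^H_e\le u_e\qquad\text{for all }e.
\end{align}
The unused weight forms undirected edges of phase zero. If $\rho_H$ is the ARC of $H$, adding the quadratic forms gives $\rho\le\max_H\rho_H$.

A tree supports no nonzero circulation. The simplest directed motif is therefore a \textit{ring}: a simple cycle $C$ with weights $u^C_e$ and one current $J_C$. We define its \textit{drive} as current times resistance,
\begin{align}
F_C:=|J_C|\sum_{e\in C}1/u^C_e .
\end{align}
For edge lengths $\ell_e\ge0$ with total $\ell(C)$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:cs}
|J_C|\,\ell(C)^2\le F_C\sum_{e\in C}u^C_e\ell_e^2 .
\end{align}

The drive bounds the phase of a ring by the argument of \cite{ohga}. By \eqref{eq:S}, $|\bm v^\dagger\bm S_C\bm v|=4|J_CA|$, where $A$ is the signed area of the polygon traced by the $v_n$. A closed polygon of length $\Lambda$, simple or not, has $|A|\le\Lambda^2/4\pi$ \cite{osserman}. With $\ell_e=|\nabla_e v|$ in \eqref{eq:cs}, we get $\rho_C\le F_C/\pi$.

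We define the \textit{ring coefficient} of the network as
\begin{align}
F:=\inf\ \max_C F_C,
\end{align}
where the infimum runs over all decompositions into rings. Then $\pi\rho\le F$. Since $|J_C|\le F_Cu^C_e$ for $e\in C$, \eqref{eq:dec} also gives $\alpha\le F$.

\paragraph{The converse---Rings from phases---}

Our main result is that, up to a logarithm, $\rho$ and $\alpha$ are the only obstacles to a decomposition into weakly driven rings.

\textit{Theorem 1.} Every balanced network with real weights and $u_e>0$ satisfies
\begin{align}\label{eq:main}
\max(\pi\rho,\alpha)\le F\le K(\rho+\alpha)\log_2N,
\end{align}
with a universal constant $K$. More precisely, there is a decomposition into rings whose drives all obey the upper bound with $K=4\cdot10^4$.

We have not optimized $K$, which does not enter the certificate $\rho\le\max_CF_C/\pi$. The accuracy of \eqref{eq:main} does not depend on the connectivity, the degrees, or the range of the weights. For bounded degrees and comparable $u_e$, \eqref{eq:edge} shows that rings determine $\rho$ itself within a factor $O(\log N)$.

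The proof starts from a geometric formula for $F$. Let $\bm 1_C$ be the unit current around an oriented simple cycle. Given lengths $\ell_e>0$, define the \textit{area} of a circulation $z$ by
\begin{align}\label{eq:area}
\|z\|_\ell:=\min\Big\{\sum_C|J_C|\ell(C)^2 : z=\sum_CJ_C\bm 1_C\Big\}.
\end{align}
Convex duality yields the exact identity
\begin{align}\label{eq:dual}
F=\sup_{\ell}\frac{\|j\|_\ell}{\sum_eu_e\ell_e^2}.
\end{align}
Thus \eqref{eq:main} can also be read as an inequality of Cheeger type, with the ratio of area to volume as the isoperimetric constant.

To bound the area, we cut $j$ off with an amplitude $\chi_n\ge0$. This creates sources, which we cancel by an electrical flow inside the support of $\chi$. Testing the ARC on the waves $v_n=\chi_ne^{i\theta_n}$ shows that this flow dissipates at most $(\rho+\alpha)^2\mathcal E(\chi)$. Repeating the step at all length scales writes $j$ as a sum of local circulations. The cost of a scale is governed by the logarithmic growth of balls at that scale, and these costs add up to $O(\log N)$.

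\paragraph{Larger motifs---Sharpness of the logarithm---}

One might hope to remove the logarithm with motifs that contain many cycles. In the worst case this fails until the motifs are almost as large as the network.

\textit{Theorem 2.} For all large $N$ and every $\alpha>0$, there is a balanced $4$-regular network with $u_e=1$, $|j_e|=\alpha$, and $\alpha/4\le\rho\le8\alpha$ that has the following property. For any $3\le N_0\le N$, every decomposition into rings of any length and motifs with at most $N_0$ nodes satisfies
\begin{align}\label{eq:lower}
\max_H\rho_H\ge\frac{\alpha}{1500}\ln\frac{N}{N_0}.
\end{align}

Taking $N_0=3$ shows that the order of the upper bound in \eqref{eq:main} is optimal. For fixed $\epsilon>0$, admitting all motifs with $N^{1-\epsilon}$ nodes gains only a constant factor on these networks.

The term $\alpha$ in \eqref{eq:main} is needed as well, even if rings are judged by $\rho_C$ in place of $F_C$. Summing \eqref{eq:edge} over a ring with $|C|$ edges gives $|J_C||C|\le2\rho_C\sum_eu_e^C$. Every decomposition into rings therefore has
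\begin{align}
\max_C\rho_C\ge\frac{\sum_e|j_e|}{2\sum_eu_e}.
\end{align}
Now take the complete graph on a prime number $N\equiv3\pmod 4$ of nodes, with $u_e=1$ and current $\alpha$ along the Paley tournament. Then $\bm U=N\bm I-\bm 1\bm 1^\top$ and $\bm S^\top\bm S=\alpha^2\bm U$. Hence $\rho=\alpha/\sqrt N$, while $\max_C\rho_C\ge\alpha/2$.

\paragraph{Shear on a lattice---}

A simple example shows why rings must be allowed to cancel. Take a periodic square lattice of even side $\sqrt N\ge4$ with $u_e=1$. Let the rows carry a current $0<\alpha<1$ in alternating directions, and the columns none.

The estimates $\rho_1$ and $\rho_2$ of \cite{knh} are of order $\alpha N$ and $\alpha\sqrt N$. The only cycles that follow the current are the rows, for which the bound of \cite{ohga} is $\alpha\cot(\pi/\sqrt N)$, again of order $\alpha\sqrt N$.

Instead, pair up adjacent rows and place a ring with current $\alpha$ on every plaquette between paired rows. Give it weight $1$ on its row edges and $\frac12$ on its column edges. The column currents cancel, and every drive equals $6\alpha$. With \eqref{eq:edge}, we obtain $\alpha/4\le\rho\le6\alpha/\pi$ for all $N$.

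\paragraph{Unbalanced networks and Markov chains---}

Let $\bm L$ have non-negative weights and be strongly connected, but not necessarily balanced. It has a positive left zero mode $\bm q$. With $\bm Q=\diag(\bm q)$, the coupling $\bm Q\bm L$ is balanced, and Theorem~1 applies to it. In this section, $\rho$ and $\alpha$ refer to $\bm Q\bm L$, and not to the restriction of $\bm L$ to $\bm 1^\perp$. The angle $\arctan\rho$ is then the essential phase of \cite{wang2024}.

The rescaling leaves the phases of the nodes unchanged. Consider heterogeneous scalar transfers $T_n$, and a value $s$ at which they are finite and nonzero. A mode $x_n=-T_n(s)(\bm L\bm x)_n$ satisfies
\begin{align}
-\sum_n q_n|x_n|^2/T_n(s)=\bm x^\dagger\bm Q\bm L\bm x .
\end{align}
There is thus no mode at $s$ if the convex hull of the $-1/T_n(s)$ avoids the sector $|\Im z|\le\rho\,\Re z$. This is the usual small phase argument. Theorem~1 bounds how far the sector must be widened for the test to be carried out ring by ring.

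If the $M_{nm}$ are transition rates, $\rho$ is the largest normalized asymmetry of cross-correlations in the sense of \cite{ohga}. Suppose that $F^\star:=K(\rho+\alpha)\log_2N<1$. The rings of Theorem~1 then have positive fluxes $u_e^C\pm J_C$ and affinities
\begin{align}
2\sum_{e\in C}\artanh(|J_C|/u^C_e)\le2\artanh F^\star .
\end{align}
In this regime, nearly symmetric correlations force the generator to be a sum of a reversible part and weakly driven unicyclic generators, all of which preserve $\bm q$.

\paragraph{Adaptive and matrix-weighted edges---}

At a fixed frequency, the general Laplacian couplings of \cite{knh} have complex $D\times D$ weights $\bm M^u_e$ and $\bm M^s_e$ in place of $u_e$ and $j_e$. The ARC is the maximum of $|\bm v^\dagger\bm S\bm v/\bm v^\dagger\bm U\bm v|$ over non-constant $\bm v$. Assume that the coupling is balanced, so that $\bm M^s$ is a matrix-valued circulation. Assume also that, for a common angle $\gamma$ and a constant $\nu$,
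\begin{align}
\beta_e&:=\tfrac12\lambda_{\min}\big(e^{-i\gamma}\bm M^u_e+e^{i\gamma}(\bm M^u_e)^\dagger\big)>0,\\
\overline\sigma(\bm M^u_e)&\le\nu\beta_e ,
\end{align}
where $\overline\sigma$ is the largest singular value. Put $\alpha:=\max_e\overline\sigma(\bm M^s_e)/\beta_e$.

Then $\bm L$ is a sum of undirected edges and balanced rings, whose undirected weights are non-negative multiples of the $\bm M^u_e$, such that
\begin{align}\label{eq:matrix}
\rho/\nu\le\max_C\rho_C\le2D^2\nu K(\rho+\alpha)\log_2N .
\end{align}
The decomposition may depend on the frequency. This suffices for phase conditions, which are imposed at each frequency separately.

\paragraph{Discussion---}

For balanced networks, rings can take over the part that edges play in undirected phase analysis. Apart from the edge asymmetry, the price is a factor of order $\log N$, and Theorem~2 shows that a collective effect of this size does occur. The rings need not follow the current. In the sheared lattice, the useful ones run across edges that have no asymmetry at all.

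The decomposition is also local on average. By \eqref{eq:cs} with $\ell_e=1$, the rings with more than $l$ edges satisfy $\sum|J_C||C|\le(\max_CF_C)\sum_eu_e/l$.

A given decomposition can be verified ring by ring and edge by edge. Finding it remains a global task, as does finding $\bm q$ for an unbalanced network. Our constant $K$ is also too large to predict the loss on networks of moderate size. We leave open its optimal value, and whether planar networks require the full logarithm.

\begin{thebibliography}{99}
\bibitem{wang2020} D. Wang, W. Chen, S. Z. Khong, and L. Qiu, On the phases of a complex matrix, Linear Algebra Appl. \textbf{593}, 152 (2020).
\bibitem{chen2024} W. Chen, D. Wang, S. Z. Khong, and L. Qiu, A phase theory of multi-input multi-output linear time-invariant systems, SIAM J. Control Optim. \textbf{62}, 1235 (2024).
\bibitem{knh} N. Kastendiek, J. Niehues, and F. Hellmann, A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios, arXiv:2604.18017.
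\bibitem{mathieu} P. Mathieu, Carne--Varopoulos bounds for centered random walks, Ann. Probab. \textbf{34}, 987 (2006).
\bibitem{landim} C. Landim and T. Xu, Metastability of finite state Markov chains: A recursive procedure to identify slow variables for model reduction, arXiv:1512.06597.
\bibitem{ohga} N. Ohga, S. Ito, and A. Kolchinsky, Thermodynamic bound on the asymmetry of cross-correlations, Phys. Rev. Lett. \textbf{131}, 077101 (2023).
\bibitem{kolchinsky} A. Kolchinsky, N. Ohga, and S. Ito, Cycle affinity and winding localize eigenvalues of Markov generators, arXiv:2605.15884.
\bibitem{mazya} V. G. Maz'ya and I. E. Verbitsky, Form boundedness of the general second-order differential operator, Commun. Pure Appl. Math. \textbf{59}, 1286 (2006).
\bibitem{leighton} T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM \textbf{46}, 787 (1999).
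\bibitem{kahale} N. Kahale, A semidefinite bound for mixing rates of Markov chains, Random Struct. Algorithms \textbf{11}, 299 (1997).
\bibitem{osserman} R. Osserman, The isoperimetric inequality, Bull. Am. Math. Soc. \textbf{84}, 1182 (1978).
\bibitem{wang2024} D. Wang, W. Chen, and L. Qiu, Synchronization of diverse agents via phase analysis, Automatica \textbf{159}, 111325 (2024).
\bibitem{gromov} M. Gromov, Filling Riemannian manifolds, J. Differ. Geom. \textbf{18}, 1 (1983).
\bibitem{frt} J. Fakcharoenphol, S. Rao, and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. Syst. Sci. \textbf{69}, 485 (2004).
\bibitem{abn} I. Abraham, Y. Bartal, and O. Neiman, Advances in metric embedding theory, Adv. Math. \textbf{228}, 3026 (2011).
\bibitem{ablt} S. Arora, B. Bollob\'as, L. Lov\'asz, and I. Tourlakis, Proving integrality gaps without knowing the linear program, Theory Comput. \textbf{2}, 19 (2006).
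\bibitem{ggh} A. Galluccio, L. A. Goddyn, and P. Hell, High-girth graphs avoiding a minor are nearly bipartite, J. Comb. Theory B \textbf{83}, 1 (2001).
\bibitem{bollobas} B. Bollob\'as, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, Eur. J. Comb. \textbf{1}, 311 (1980).
\bibitem{friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Am. Math. Soc. \textbf{195}, no. 910 (2008).
\end{thebibliography}

\appendix

\section{Area formula for the ring coefficient}

Let $F_0$ be the supremum in \eqref{eq:dual}. Summing \eqref{eq:cs} over a decomposition gives $F_0\le F$.

For the converse, let $\mathcal K$ be the set of edge vectors $w$ for which there is a finite family of rings with total current $j$, drives at most $1$, and $\sum_Cu^C\le w$. Scaling $J_C$ and $u^C$ by the same factor preserves the drive, so $\mathcal K$ is convex. It is also closed under increasing $w$.

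Given $\ell$, take a minimizer in \eqref{eq:area} for $z=j$, and set $u^C_e=|J_C|\ell(C)/\ell_e$ whenever $J_C\ne0$. All these rings have drive $1$. We obtain a point $w=\sum_Cu^C\in\mathcal K$ with
\begin{align}\label{eq:point}
\sum_ew_e\ell_e^2=\|j\|_\ell\le F_0\sum_eu_e\ell_e^2 .
\end{align}

Suppose that $F_1u\notin\mathcal K$ for some $F_1>F_0$. By separation, there is a vector $y\neq0$ with $F_1\,y\cdot u\le y\cdot w$ for all $w\in\mathcal K$, and necessarily $y\ge0$. Use \eqref{eq:point} with $\ell_e^2=y_e+\epsilon$ and let $\epsilon\to0$. This gives $F_1\,y\cdot u\le F_0\,y\cdot u$, which is impossible.

Hence $F_1u\in\mathcal K$. Dividing the ring weights by $F_1$ gives a decomposition with drives at most $F_1$, so $F\le F_0$.

\section{Estimates for the area}

Let $j\neq0$, and fix lengths $\ell_e>0$. Write $\kappa:=\rho+\alpha$ and $V:=\sum_eu_e\ell_e^2$. Let $d$ be the path metric of $\ell$, and $B(n,R)$ its closed balls. We show that
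\begin{align}\label{eq:goal}
\|j\|_\ell\le37444\,\kappa V\log_2N .
\end{align}
Since $37444<K$, this and \eqref{eq:dual} prove Theorem~1.

The area is a norm on circulations. The unit current along a closed walk of length $\Lambda$ splits into simple cycles of total length at most $\Lambda$, so its area is at most $\Lambda^2$.

\paragraph{Reduction to shortest edges:}
Put $\ell'_e:=d(n,m)\le\ell_e$. These lengths have the same path metric $d$. Let $\Theta$ be the linear map that reroutes the current on each edge along a fixed $\ell$-shortest path between its ends.

The current $\Theta\bm 1_C$ follows a closed walk of $\ell$-length $\ell'(C)$, so $\|\Theta j\|_\ell\le\|j\|_{\ell'}$. An edge and its path form a closed walk of length at most $2\ell_e$, so $\|j-\Theta j\|_\ell\le4\alpha V$. It therefore suffices to prove \eqref{eq:goal} with the constant $37440$ when $\ell_e=d(n,m)$ on every edge. We assume this from now on.

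\paragraph{Local circulations from the ARC:}
For a function $\chi\ge0$ on the nodes, define
\begin{align}
f_\chi(e):=j_e\chi_n\chi_m,\qquad w_e:=u_e\chi_n\chi_m .
\end{align}
On the edges with $w_e>0$, project $f_\chi$ onto the flows of the form $w_e\nabla_eg$ with real $g$, orthogonally for the inner product with weights $1/w_e$. The result is an electrical flow $y_\chi(e)=w_e\nabla_eg$. The difference
\begin{align}
c_\chi:=f_\chi-y_\chi
\end{align}
sums to zero against all gradients. It is thus a circulation, and it uses only edges with both ends in the support of $\chi$. In particular,
\begin{align}
P:=\sum_ew_e(\nabla_eg)^2=\sum_ef_\chi(e)\nabla_eg .
\end{align}

For $v_n=\chi_ne^{i\theta_n}$, we have $\Im(v_n\overline v_m)=\chi_n\chi_m\sin\nabla_e\theta$ and $|\nabla_ev|^2\le(\nabla_e\chi)^2+\chi_n\chi_m(\nabla_e\theta)^2$. The definition of $\rho$, together with $|x-\sin x|\le x^2/2$ and $|f_\chi(e)|\le\alpha w_e$, gives
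\begin{align}
2\sum_ef_\chi(e)\nabla_e\theta\le\rho\,\mathcal E(\chi)+\kappa\sum_ew_e(\nabla_e\theta)^2 .
\end{align}
Choosing $\theta=g/\kappa$ yields $P\le\kappa^2\mathcal E(\chi)$. By Cauchy--Schwarz, for any numbers $p_e\ge0$,
\begin{align}\label{eq:flow}
\sum_ep_e|y_\chi(e)|\le\kappa\Big(\mathcal E(\chi)\sum_eu_e\chi_n\chi_mp_e^2\Big)^{1/2}.
\end{align}

\paragraph{Area of a local circulation:}
At a scale $R>0$, we discount very short edges by setting
\begin{align}
\delta_e:=\ell_e\min(1,N\ell_e/R)^{1/2}.
\end{align}
This will make the result independent of the range of the lengths. Since $x\min(1,x)\ge x-\frac14$, we have for $0<r\le R$
\begin{align}\label{eq:delta}
\delta_e\ge\frac rR\,\ell_e\min\Big(1,\frac{N\ell_e}{r}\Big)\ge\frac rR\Big(\ell_e-\frac r{4N}\Big).
\end{align}
Taking $r=R$ shows that the path metric $d_R$ of $\delta$ satisfies $d-R/4\le d_R\le d$.

We need a version of the cone inequality \cite{gromov}. If a circulation $z$ uses only edges with both ends in a ball $B(o,3R)$, then
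\begin{align}\label{eq:cone}
\|z\|_\ell\le80R\sum_e\delta_e|z_e| .
\end{align}
Any circulation is a sum of cycle currents without cancellation, so it suffices to treat $z=\bm 1_C$. Put $\Lambda=\ell(C)$ and $r=\min(\Lambda,R)$. As $C$ has at most $N$ edges, \eqref{eq:delta} gives $R\sum_{e\in C}\delta_e\ge\frac34r\Lambda$. It remains to show $\|\bm 1_C\|_\ell\le60r\Lambda$.

For $\Lambda\le60R$, this follows from $\|\bm 1_C\|_\ell\le\Lambda^2$. Now let $\Lambda>60R$. Every edge of $C$ has length at most $6R$, so $C$ can be cut at nodes into at most $1+\Lambda/6R$ arcs of length at most $12R$. Join each cut node to $o$ by a shortest path. This writes $\bm 1_C$ as a sum of closed walks of length at most $18R$, one for each arc. Their total area is at most $324R^2+54R\Lambda\le60R\Lambda$.

\paragraph{Smooth partitions:}
Call a finite family of functions $\psi_a\ge0$ with $\sum_a\psi_a^2=1$ a \textit{partition}. At scale $R$, define
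\begin{align}
b_n:=1+\log_2\frac{|B(n,8R)|}{|B(n,R/2)|},\quad b_e:=\max(b_n,b_m).
\end{align}
We construct a partition, indexed by certain nodes $a$, such that
\begin{gather}
\psi_a(n)>0\ \Rightarrow\ d(a,n)\le3R\ \text{ and }\ b_a\le b_n,\label{eq:P1}\\
\sum_a\frac{(\nabla_e\psi_a)^2}{b_a}\le16\,b_e\frac{\delta_e^2}{R^2}.\label{eq:P2}
\end{gather}
The use of growth rates that telescope across scales follows \cite{frt}, and the ordering of centers by growth rate follows \cite{abn}.

Scan the nodes in order of nondecreasing $b_n$. Accept a node as a center if its $d_R$-distance to all earlier centers exceeds $R$. For each center $a$, let $t_a(n)$ be $2-d_R(a,n)/R$ clipped to $[0,1]$, and put
\begin{align}
\vartheta_a:=\frac\pi2t_a^{b_a},\quad r_a:=\prod_{a'<a}\cos\vartheta_{a'},\quad\psi_a:=r_a\sin\vartheta_a .
\end{align}
Each node $n$ has a center $a$ with $d_R(a,n)\le R$ and $b_a\le b_n$. For this center $\vartheta_a(n)=\pi/2$, so all later functions vanish at $n$. This proves $\sum_a\psi_a^2=1$ and \eqref{eq:P1}.

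The balls $B(a,R/2)$ around the centers are disjoint. If $t_a(n)>0$, then $B(a,R/2)\subseteq B(n,4R)\subseteq B(a,8R)$. Hence
\begin{align}\label{eq:pack}
\sum_{a:\,t_a(n)>0}2^{-b_a}\le\tfrac12 .
\end{align}

To prove \eqref{eq:P2}, fix $e=(n,m)$. By \eqref{eq:P1}, only the centers with $b_a\le b_e$ contribute, and they form an initial segment of the order. We restrict to them. Interpolate each $t_a$ linearly from $t_a(n)$ to $t_a(m)$ in unit time, and denote derivatives by dots. Then $|\dot t_a|\le\delta_e/R$, and $\dot t_a=0$ outside the set $Z$ of centers with $t_a(n)+t_a(m)>0$.

With $r_a^+:=r_a\cos\vartheta_a$, we have
\begin{align}
\dot\psi_a^2+(\dot r_a^+)^2=\dot r_a^2+r_a^2\dot\vartheta_a^2 .
\end{align}
By telescoping, every initial partial sum of the $\dot\psi_a^2$ is at most the corresponding sum of the $r_a^2\dot\vartheta_a^2$. Since $1/b_a$ is nonincreasing, summation by parts gives $\sum_a\dot\psi_a^2/b_a\le\sum_ar_a^2\dot\vartheta_a^2/b_a$.

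For $t\in[0,1]$ and $b\ge1$, we have $t^{b-1}\le2\max(t^b,2^{-b})$. Also $t_a^{b_a}\le\sin\vartheta_a$. Thus $|\dot\vartheta_a|\le\pi b_a\max(\sin\vartheta_a,2^{-b_a})\,\delta_e/R$, and
\begin{align}
\sum_a\frac{\dot\psi_a^2}{b_a}\le\frac{\pi^2b_e\delta_e^2}{R^2}\sum_{a\in Z}\big(\psi_a^2+4^{-b_a}\big).
\end{align}
The last sum is at most $\frac32$, by $\sum_a\psi_a^2\le1$, $b_a\ge1$, and \eqref{eq:pack} at $n$ and $m$. As $\frac32\pi^2<16$ and $(\nabla_e\psi_a)^2\le\int_0^1\dot\psi_a^2$, this proves \eqref{eq:P2}.

\paragraph{Decomposition across scales:}
Let $R_0$ be the diameter and $R_k=4^{-k}R_0$. For $k\ge1$, let $\mathcal Q_k$ be the partition just constructed at scale $R_k$. A superscript $k$ marks quantities at this scale. Define nested partitions by
\begin{align}
\mathcal P_0=(\bm 1),\quad\mathcal P_k=(\chi\psi)_{\chi\in\mathcal P_{k-1},\,\psi\in\mathcal Q_k}.
\end{align}
Every member of $\mathcal P_k$ is supported in a ball of radius $3R_k$.

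We have $c_{\bm 1}=j$. Once $6R_k<\min_e\ell_e$, no support contains an edge, and $c_\chi=0$ for all $\chi\in\mathcal P_k$. Therefore $j$ is the finite sum
\begin{align}\label{eq:tele}
j=\sum_{k\ge1}\sum_{\chi\in\mathcal P_{k-1}}z_\chi,\qquad z_\chi:=c_\chi-\sum_{\psi\in\mathcal Q_k}c_{\chi\psi}.
\end{align}
Each $z_\chi$ is a circulation inside the support of $\chi$. Explicitly,
\begin{align}
z_\chi&=h^kf_\chi-y_\chi+\sum_{\psi\in\mathcal Q_k}y_{\chi\psi},\label{eq:z}\\
h^k_e&:=1-\sum_{\psi\in\mathcal Q_k}\psi_n\psi_m=\frac12\sum_{\psi\in\mathcal Q_k}(\nabla_e\psi)^2 .
\end{align}

Put $p^k_e:=R_k\delta^k_e$, so that $2p_e^k\le p_e^{k-1}\le4p_e^k$. Define
\begin{align}
W_k(\chi)&:=\sum_eu_e\chi_n\chi_m(p_e^k)^2,\\
\Phi_k(\mathcal P)&:=\sum_{\chi\in\mathcal P}\sqrt{\mathcal E(\chi)W_k(\chi)},\quad Y_k:=\Phi_k(\mathcal P_k),\\
X_k&:=\sum_eu_eb_e^k\min(\delta_e^k,24R_k)^2 .
\end{align}

Consider the first term of \eqref{eq:z}. By \eqref{eq:P1} and \eqref{eq:P2}, $h_e^k\le8(b_e^k\delta_e^k/R_k)^2$. As $0\le h_e^k\le1$, it follows that $h^k_e\le3b_e^k\delta_e^k/R_k$. Further, $\sum_{\chi\in\mathcal P_{k-1}}|f_\chi(e)|$ is at most $\alpha u_e$, and it vanishes unless $\ell_e\le6R_{k-1}=24R_k$. Thus
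\begin{align}
\sum_{\chi\in\mathcal P_{k-1}}\sum_ep_e^{k-1}h^k_e|f_\chi(e)|\le12\alpha X_k .
\end{align}
Apply \eqref{eq:cone} to each $z_\chi$ at scale $R_{k-1}$, and estimate the other terms of \eqref{eq:z} by \eqref{eq:flow}. This gives
\begin{align}\label{eq:sum}
\|j\|_\ell\le80\kappa\sum_{k\ge1}\big(12X_k+Y_{k-1}+4Y_k\big).
\end{align}

\paragraph{Summation of the scales:}
We first bound $Y_k$. Since $\nabla_e(\chi\psi)=\psi_n\nabla_e\chi+\chi_m\nabla_e\psi$,
\begin{align}
\sqrt{\mathcal E(\chi\psi)}\le{}&\Big(\sum_eu_e\psi_n^2(\nabla_e\chi)^2\Big)^{1/2}\nonumber\\
&+\Big(\sum_eu_e\chi_m^2(\nabla_e\psi)^2\Big)^{1/2}.
\end{align}
Multiply by $W_k(\chi\psi)^{1/2}$ and sum over $\chi$ and $\psi$. In the first term, apply Cauchy--Schwarz to the sum over $\psi$, using $\sum_\psi W_k(\chi\psi)\le W_k(\chi)$. In the second, do the same with the sum over $\chi$. We obtain
\begin{align}
Y_k\le\Phi_k(\mathcal P_{k-1})+\Phi_k(\mathcal Q_k)\le\tfrac12Y_{k-1}+\Phi_k(\mathcal Q_k).
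\end{align}

For $\mathcal Q_k$, \eqref{eq:P2} and $\sum_a(\nabla_e\psi_a)^2\le2$ give $\sum_a\mathcal E(\psi_a)/b^k_a\le16X_k/R_k^2$. Property \eqref{eq:P1} gives $\sum_ab^k_aW_k(\psi_a)\le R_k^2X_k$. By Cauchy--Schwarz, $\Phi_k(\mathcal Q_k)\le4X_k$. Since $Y_0=0$, we conclude that $\sum_kY_k\le8\sum_kX_k$.

It remains to sum the $X_k$. Because $R_k/2=8R_{k+2}$, the growth rates telescope, and $\sum_k(b_n^k-1)\le2\log_2N$. Hence $\sum_k(b_e^k-1)\le4\log_2N$. Moreover,
\begin{align}
\frac{\min(\delta^k_e,24R_k)^2}{\ell_e^2}=\min\Big(1,\frac{N\ell_e}{R_k},\frac{(24R_k)^2}{\ell_e^2}\Big).
\end{align}
At most $1+\log_4(24N)$ scales lie in $[\ell_e/24,N\ell_e]$. The scales above and below this interval contribute geometric series bounded by $\frac43$ and $\frac{16}{15}$. The sum over $k$ is thus at most $\frac12\log_2N+6$. Writing $b_e^k=1+(b_e^k-1)$ and using $N\ge3$, we find
\begin{align}
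\sum_kX_k\le\big(\tfrac92\log_2N+6\big)V\le9V\log_2N .
\end{align}
Inserting these bounds into \eqref{eq:sum} gives the required constant $80\cdot(12+40)\cdot9=37440$.

\section{Calculations for random regular graphs}

We prove Theorem~2. Small subgraphs of sparse random graphs are known to contain long unbranched paths \cite{ablt}. We use these paths to extend angles, as is done for circular colorings \cite{ggh}.

\paragraph{The network:}
Pair the $4N$ half-edges of $N$ nodes uniformly at random. The resulting graph is simple with probability tending to $e^{-15/4}>0.02$, and it is then uniform among $4$-regular graphs \cite{bollobas}. Its second adjacency eigenvalue is then at most $2\sqrt3+o(1)$ with probability tending to one \cite{friedman}. For large $N$, this implies algebraic connectivity $\lambda_2\ge\frac12$.

For $l\le N/2$, the expected number of cycles of length $l$ is at most $N^l12^l/(2l(3N)^l)=4^l/2l$. Call an edge \textit{good} if it lies on no cycle shorter than $(\ln N)/30$. The expected number of other edges is $o(N)$. With probability tending to one, at least $N$ of the $2N$ edges are therefore good.

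For $t\le e^{-10}N/2$, put $\eta_t:=10/\ln(N/2t)\le1$ and $t':=\lceil(1+\eta_t)t\rceil$. If a set of $t$ nodes spans at least $t'$ edges, then some $t'$ of its $4t$ half-edges are all paired with the remaining half-edges of the set. For a given choice of them, this has probability at most $(2t/N)^{t'}\le(2t/N)^te^{-10t}$. The probability that any such set exists is at most
\begin{align}
\sum_{t\ge1}\Big(\frac{eN}t\cdot16\cdot\frac{2t}N\,e^{-10}\Big)^t<0.004 .
\end{align}

For large $N$, we can thus fix a simple graph with $\lambda_2\ge\frac12$ and at least $N$ good edges, in which every set of $t\le e^{-10}N/2$ nodes spans fewer than $(1+\eta_t)t$ edges. Set $u_e=1$, and send a current $\alpha$ along an Euler tour. By \eqref{eq:S}, $|\bm v^\dagger\bm S\bm v|\le4\alpha\,\bm v^\dagger\bm v$, so $\rho\le8\alpha$. By \eqref{eq:edge}, $\rho\ge\alpha/4$.

\paragraph{Twisted states on a motif:}
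Let $l_0:=\lfloor\ln(N/2N_0)/30\rfloor$. If $l_0<6$, then $\ln(N/N_0)<181$, and \eqref{eq:lower} follows from $\max_H\rho_H\ge\rho\ge\alpha/4$. Assume $l_0\ge6$, and put $\varepsilon:=2\pi/l_0\le\pi/3$.

Let $H$ be a cycle or a subgraph with at most $N_0$ nodes, and prescribe signs $\tau_e$ on its edges. We claim that there are angles $\theta_n$ with
\begin{align}\label{eq:twist}
\tau_e\nabla_e\theta\in[\varepsilon,2\varepsilon]\pmod{2\pi}
\end{align}
on every edge of $H$, except that $\nabla_e\theta=0$ is allowed on edges that are not good.

Along a path with at least $l_0$ edges, the sums of the increments permitted by \eqref{eq:twist} fill an interval of length at least $2\pi$. Such a path can therefore connect any two prescribed angles. This settles cycles of length at least $l_0$. On a shorter cycle no edge is good, and we take $\theta$ constant.

For other $H$, we use induction on the number $t$ of nodes. We may assume that $H$ is connected. A node of degree at most one can be removed and put back. Otherwise, $H$ has minimum degree at least two and $t+x$ edges, where $1\le x<\eta_{N_0}t$. At most $2x$ nodes have degree above two. They divide the edges into at most $3x$ paths, possibly closed, whose inner nodes have degree two. One of these paths has at least $t/3x>1/(3\eta_{N_0})\ge l_0$ edges. Remove its inner nodes, apply the induction hypothesis, and put the path back. This proves the claim.

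\paragraph{Phases of the motifs:}
For each motif $H$, choose $\tau_e$ with $\tau_ej_e^H=|j^H_e|$, and test $\rho_H$ with $v_n=e^{i\theta_n}$. Since $\sin x\ge\sin\varepsilon$ on $[\varepsilon,2\varepsilon]$,
\begin{align}
2\sin\varepsilon\sum_{e\text{ good}}|j_e^H|\le4\varepsilon^2\rho_H\sum_eu_e^H .
\end{align}
Summing over $H$ and using \eqref{eq:dec} gives $2\alpha N\sin\varepsilon\le8N\varepsilon^2\max_H\rho_H$. With $\sin\varepsilon\ge2\varepsilon/\pi$, we get $\max_H\rho_H\ge\alpha l_0/4\pi^2$. Finally, $\ln(N/N_0)\le30l_0+31\le36l_0$ and $144\pi^2<1500$, which proves \eqref{eq:lower}.

\section{Calculations for matrix weights}

Put $\mathcal E_\beta(v):=\sum_e\beta_e|\bm v_n-\bm v_m|^2$. The assumptions give $\nu\ge1$ and
\begin{align}\label{eq:compare}
\mathcal E_\beta(v)\le|\bm v^\dagger\bm U\bm v|\le\nu\,\mathcal E_\beta(v).
\end{align}
Thus $|\bm v^\dagger\bm S\bm v|\le\nu\rho\,\mathcal E_\beta(v)$. Polarization yields $|\bm x^\dagger\bm S\bm y|\le2\nu\rho\sqrt{\mathcal E_\beta(x)\mathcal E_\beta(y)}$.

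Take $\bm x_n=v_n\bm e_a$ and $\bm y_n=v_n\bm e_b$, with scalars $v_n$ and coordinate vectors $\bm e_a,\bm e_b$. By balance,
\begin{align}
\bm x^\dagger\bm S\bm y=2i\sum_e(\bm M^s_e)_{ab}\,\Im(v_n\overline v_m).
\end{align}
The real and imaginary parts of the entries of $\bm M^s$ are therefore $2D^2$ real circulations. For the weights $\beta_e$, each has ARC at most $2\nu\rho$ and edge asymmetry at most $\alpha$.

Decompose each of them by Theorem~1. Give each resulting ring the undirected weights $u_e^C\bm M^u_e/(2D^2\beta_e)$, and the current $J_C\bm e_a\bm e_b^\top$ or $iJ_C\bm e_a\bm e_b^\top$, as appropriate. The currents add up to $\bm M^s$. On each edge, the unused undirected weight is a non-negative multiple of $\bm M^u_e$.

Let $\mathcal E_C(v):=\sum_eu^C_e|\bm v_n-\bm v_m|^2$. The superdirected part of a scalar ring is skew-Hermitian, so the bound $F_C/\pi$ on its quadratic form also holds for its sesquilinear form. For the matrix-weighted ring, this gives
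\begin{align}
|\bm v^\dagger\bm S_C\bm v|\le\frac{F_C}\pi\mathcal E_C(v),\quad|\bm v^\dagger\bm U_C\bm v|\ge\frac{\mathcal E_C(v)}{2D^2}.
\end{align}
Since $F_C\le2\nu K(\rho+\alpha)\log_2N$ and $4/\pi<2$, the upper bound in \eqref{eq:matrix} follows. The lower bound follows from $\sum_C|\bm v^\dagger\bm U_C\bm v|\le\nu\,\mathcal E_\beta(v)$ and \eqref{eq:compare}.

\end{document}
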